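# With a Suitable Objective, One Convex Prior Constraint Lowers the Phase Transition to $s-1$ for Most $s$-Sparse Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex programs that recover a sparse signal from Gaussian measurements have a sharp phase transition. This paper asks how far it can be moved by $k$ prior constraints $f_i(x)\le f_i(x^\star)$, in the setting of Zhang, Liu and Lei. Given a signal distribution, $\varepsilon>0$ and $k\ge1$, we construct a convex objective and $k$ convex constraint functions that depend neither on the sensing matrix nor on the individual signal. Outside a set of signals of probability at most $\varepsilon$, they recover a signal with $s$ non-zero entries from $\max\{s-k,0\}$ measurements. This number is optimal when the non-zero entries have a joint density. The construction rests on an ordered version of Nikodym's set. Its functions are polyhedral but very large, and no efficient algorithm is claimed.

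We also prove two lower bounds, for real-valued convex functions on $\mathbb R^n$ and a fixed fraction $\rho$ of non-zero entries. For Bernoulli–Gaussian signals, the transition of $\ell_1$ minimization is lowered by at most $o(n)$ if the program uses $o(n)$ even functions, such as norms, or if it adds one arbitrary convex constraint to the $\ell_1$ objective. For $o(n)$ arbitrary convex functions, the same bound holds at some signal with at most $(\rho+o(1))n$ non-zero entries.

## I. Introduction

In a linear inverse problem, a signal $x^\star\in\mathbb R^n$ must be found from $m<n$ linear measurements. If the signal has $s$ non-zero entries, the standard method is $\ell_1$ minimization. Under Gaussian measurements this method switches abruptly from failure to success near $m=n\psi(s/n)$, where $\psi$ is an explicit function with $\psi(\rho)\sim2\rho\log(1/\rho)$ as $\rho\to0$.

This transition is well understood. In [2], Donoho and Tanner located it by counting faces of projected polytopes. In [3], [4], Chandrasekaran *et al.* and Amelunxen *et al.* expressed the number of measurements through the descent cone of a general convex objective. In [5], Wu and Verdú showed that an unrestricted decoder needs only about $s$ measurements. In [1], Zhang, Liu and Lei added prior constraints $f_i(x)\le f_i(x^\star)$ to the program, and proved that the transition then occurs at the statistical dimension of a *prior restricted cone*. They computed the gain from non-negativity, and showed that an $\ell_2$ norm constraint lowers the statistical dimension by at most $1/2$ when the objective is a norm.

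Other work also suggests that combining convex functions achieves little. In [6], [7], Oymak *et al.* and Mu *et al.* proved lower bounds for combinations of norms. In [8], Kliesch *et al.* treated the optimally weighted maximum of norms, which amounts to using prior constraints. These bounds are expressed through Lipschitz constants, and give at most order $s$ when the $\ell_1$ norm is among the norms. In [9], Celentano and Montanari proved a barrier for a single permutation-invariant convex penalty.

However, these results do not say what the best convex priors can achieve. In this paper we show that they can close the whole gap to unrestricted decoding. For any signal distribution, a suitable objective and $k\ge1$ constraints recover all but an $\varepsilon$ fraction of the signals from $\max\{s-k,0\}$ measurements (Theorem 1). With fewer measurements, Lebesgue-almost every $s$-sparse signal is missed (Theorem 2).

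A real number $f_1(x^\star)$ can of course encode a support, but the program cannot decode it. The program sees only the convex sets $\{f_i\le f_i(x^\star)\}$, and for a typical $x^\star$ each of them contains a substantial fraction of all signals. The difficulty is to make two such large sets touch only inside the correct coordinate subspace, for nearly all signals at once.

Our functions are not even, and they leave some signals unrecovered. For a fixed sparsity ratio and $k=o(n)$, both features are necessary. On Bernoulli–Gaussian signals, even functions cannot improve on $n\psi$ to first order, and neither can the $\ell_1$ objective with one arbitrary constraint (Theorem 3). On the worst signal, no real-valued convex functions can (Theorem 4).

The construction is related to the sets of Nikodym [10] and Falconer [11], in which every point lies on a line or hyperplane that avoids the rest of the set. We need the hyperplanes also to order the set linearly. We obtain them from binary digits, in the spirit of Sawyer's construction of Besicovitch sets [12]. The level-set estimate we use is akin to Buczolich's theorem that almost every level set of the Takagi function is finite [13].

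The lower bounds use Royen's correlation inequality [14], extended to Gaussian mixtures by the argument of [15], and Gromov's waist inequality [17], transferred by a Lipschitz map as in [18]. A related Gaussian bound on the distance to an intersection of symmetric convex sets was recently proved by Courtade [16].

Sections II and III give the setting and the tools. Section IV states the main results, Section V applies them, and Section VI concludes. The longer proofs are in the appendices.

## II. Problem Formulation

### A. Convex Programs with Prior Constraints

We observe $y=Ax^\star$, where $A\in\mathbb R^{m\times n}$, and we know the exact values $f_1(x^\star),\dots,f_k(x^\star)$. Following [1], we solve
$$\min f_0(x)\quad\text{s.t.}\quad Ax=y,\quad f_i(x)\le f_i(x^\star),\ \ i=1,\dots,k.\tag{1}$$
The program *succeeds* if $x^\star$ is its only solution. Unless stated otherwise, $A$ has independent standard normal entries and is independent of $x^\star$.

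Throughout, $f_0,\dots,f_k$ are real-valued convex functions on $\mathbb R^n$. For signed signals this loses nothing, since a proper convex function that is finite at all $1$-sparse vectors is finite everywhere.

### B. Choice of the Functions

The functions may depend on the distribution $\mu$ of the signal, but they are fixed before $x^\star$ and $A$ are drawn. Our main example is the *Bernoulli–Gaussian* distribution $\mu_\rho$, $0<\rho<1$. Its entries are independent, and each is standard normal with probability $\rho$ and zero otherwise.

## III. Preliminaries

### A. Prior Restricted Cone and Statistical Dimension

Put
$$\mathcal K(x)=\{z:\ f_i(z)\le f_i(x),\ 0\le i\le k\},\qquad \mathcal C(x)=\operatorname{cone}(\mathcal K(x)-x).$$
The set $\mathcal C(x)$ is the prior restricted cone of [1]. By convexity, it depends only on the values of the functions near $x$. The statistical dimension of a convex cone $C$ is
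$$\delta(C)=n-\mathbb E\operatorname{dist}^2(g,C),\qquad g\sim N(0,I_n).$$

**Fact 1** ([1, Lemma 1 and Theorem 1], based on [4])**.** *Problem (1) succeeds if and only if $\mathcal C(x^\star)\cap\operatorname{null}(A)=\{0\}$. If $m\le\delta(\mathcal C(x^\star))-\sqrt{8n\log(4/\zeta)}$, it succeeds with probability at most $\zeta$. If $m\ge\delta(\mathcal C(x^\star))+\sqrt{8n\log(4/\zeta)}$, it succeeds with probability at least $1-\zeta$.*

### B. The Transition of $\ell_1$ Minimization

For a standard normal variable $g_1$, define
$$\psi(\rho)=\min_{\tau\ge0}\big\{\rho(1+\tau^2)+(1-\rho)\,\mathbb E(|g_1|-\tau)_+^2\big\}.$$
This is the function $\psi_1$ of [1], and $\rho<\psi(\rho)<1$ for $0<\rho<1$. The minimizer $\tau_\rho>0$ satisfies
$$\rho\tau_\rho=(1-\rho)\,\mathbb E(|g_1|-\tau_\rho)_+.\tag{2}$$
At a vector with $s\ge1$ non-zero entries, the descent cone of the $\ell_1$ norm has statistical dimension between $n\psi(s/n)-2\sqrt{n/s}$ and $n\psi(s/n)$ [4].

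### C. Gaussian Inequalities

Let $\gamma_n$ be the standard Gaussian measure on $\mathbb R^n$.

**Fact 2** (Maurey [19])**.** *If $E$ is closed and $\gamma_n(E)>0$, then $\int e^{\operatorname{dist}^2(w,E)/4}\,d\gamma_n(w)\le1/\gamma_n(E)$.*

**Fact 3** (Royen [14])**.** *If $K,K'$ are closed, convex and symmetric about the origin, then $\gamma_n(K\cap K')\ge\gamma_n(K)\gamma_n(K')$.*

**Fact 4** (Gromov [17]; see [18, Theorem 1.1])**.** *Every continuous map $\mathbb R^n\to\mathbb R^q$, $1\le q\le n$, has a fiber $\Lambda$ such that $\gamma_n\{w:\operatorname{dist}(w,\Lambda)\le t\}\ge\gamma_q\{u:\|u\|\le t\}$ for all $t>0$. In particular, $\int\operatorname{dist}^2(w,\Lambda)\,d\gamma_n(w)\le q$.*

### D. Notations

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_0$ for the number of non-zero entries, and $t_+=\max\{t,0\}$. The space of vectors supported in $S$ is $\mathbb R^S$. A function is *even* if $f(-x)=f(x)$, and *polyhedral* if it is a maximum of finitely many affine functions.

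## IV. Main Results

### A. A Phase Transition at $s-k$ Measurements

The construction starts by cutting the signal distribution into small cells that can be ordered by slabs.

**Definition 1** (Sweep)**.** A *sweep* is a finite list of non-empty compact sets $Q_1,\dots,Q_J$ and affine functions $\ell_1,\dots,\ell_J$ such that, for every $j$,
$$\ell_j<0\ \text{ on }Q_i\ (i<j),\qquad 0<\ell_j<1\ \text{ on }Q_j,\qquad \ell_j>1\ \text{ on }Q_i\ (i>j).$$

Each slab $\{0<\ell_j<1\}$ crosses the whole space and meets only one cell. Even so, the cells can be tiny and carry nearly all of the mass.

**Lemma 1** (Existence of fine sweeps)**.** *Let $\mu$ be a Borel probability measure on $\mathbb R^n$, let $X$ be compact, and let $\varepsilon,\kappa>0$. There is a sweep with $Q_j\subseteq X$, $\operatorname{diam}Q_j\le\kappa$ and $\mu(X\setminus\bigcup_jQ_j)\le\varepsilon$.*

*Proof.* See Appendix A. ∎

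A sweep lets fixed functions act as a different regularizer on each cell.

**Lemma 2** (Gluing along a sweep)**.** *Let $(Q_j,\ell_j)_{j\le J}$ be a sweep, and let $h_{ij}$, $0\le i\le k$, $1\le j\le J$, be real-valued convex functions. Define the convex functions*
$$f_0=\max_j M^{j}(\ell_j+\eta h_{0j}),\qquad f_i=\max_j M^{-j}(1-\ell_j+\eta h_{ij})\quad(1\le i\le k).$$
*If $\eta>0$ is small and $M$ is large, then at every $x\in Q_j$ the cone $\mathcal C(x)$ equals the prior restricted cone of the functions $\ell_j+\eta h_{0j}$ and $-\ell_j+\eta h_{ij}$, $1\le i\le k$.*

*Proof.* The inequalities in Definition 1 are strict and the cells are compact. Hence, for small $\eta$, the $j$-th bracket in $f_0$ is bounded below by a positive constant on $Q_j$, and all later brackets are negative there. The earlier terms are $O(M^{j-1})$ on $Q_j$. For large $M$, the $j$-th term is therefore the strict maximum on $Q_j$, and so also on a neighborhood of $Q_j$.

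The same argument applies to $f_i$ with the order reversed. Positive factors and additive constants do not change the cone. ∎

**Theorem 1** (Recovery from $s-k$ measurements)**.** *Let $\mu$ be any Borel probability measure on $\mathbb R^n$, and let $\varepsilon>0$ and $k\ge1$. There are polyhedral convex functions $f_0,\dots,f_k$ and a compact set $G$ with $\mu(G)\ge1-\varepsilon$ such that, for every $x^\star\in G$, the cone $\mathcal C(x^\star)$ is a linear subspace and*
$$\delta(\mathcal C(x^\star))=(\|x^\star\|_0-k)_+.$$
*For almost every $A$, and simultaneously for all $x^\star\in G$, problem (1) succeeds if and only if $m\ge\|x^\star\|_0-k$.*

*Proof.* For each $S\subseteq\{1,\dots,n\}$, choose a compact set $X_S$ of vectors with support exactly $S$, so that $X=\bigcup_SX_S$ has measure at least $1-\varepsilon/2$. These sets are disjoint, so the distances between them are positive. Apply Lemma 1 with tolerance $\varepsilon/2$ and with $\kappa$ smaller than these distances. Let $G$ be the union of the cells. All points of a cell have the same support.

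Fix a cell $Q_j$, with support $S$ of size $s$, and let $u=\nabla\ell_j$. We define vectors $e_0,\dots,e_k$ as follows. If $s=0$, they are all zero. If $s\ge1$, we may assume that $u$ is not orthogonal to $\mathbb R^S$, since a small perturbation of $\ell_j$ preserves the sweep. Let $p=\min\{k,s\}$, and choose linearly independent $e_1,\dots,e_{p-1}$ in $\mathbb R^S\cap u^\perp$. Put $e_p=-\sum_{i=1}^{p-1}e_i$, and let the other vectors, including $e_0$, be zero.

Apply Lemma 2 with
$$h_{ij}(x)=\|x_{S^c}\|_1+\langle e_i,x\rangle.$$
For $x^\star\in Q_j$, a vector $d$ belongs to $\mathcal C(x^\star)$ exactly when
$$\langle u,d\rangle+\eta\|d_{S^c}\|_1\le0,\qquad -\langle u,d\rangle+\eta\|d_{S^c}\|_1+\eta\langle e_i,d\rangle\le0\quad(1\le i\le k).$$
Adding the first inequality to the average of the others gives $2\eta\|d_{S^c}\|_1\le0$. Thus $d\in\mathbb R^S$, and every inequality is an equality. Consequently
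$$\mathcal C(x^\star)=\mathbb R^S\cap\{u,e_1,\dots,e_k\}^\perp,$$
a subspace of dimension $(s-k)_+$.

Only finitely many subspaces occur. Almost every $A$ is injective on all those of dimension at most $m$, and no $A$ is injective on the others. Fact 1 completes the proof. ∎

**Theorem 2** (Optimality of $s-k$)**.** *Let $f_0,\dots,f_k$ be real-valued convex functions, let $A$ be any $m\times n$ matrix, and let $|S|>m+k$. Then problem (1) fails for Lebesgue-almost every $x^\star\in\mathbb R^S$.*

*Proof.* See Appendix B. ∎

*Remark 1.* Suppose that the signal has exactly $s$ non-zero entries, which have a joint density given the support, and let $k\ge1$. By Theorems 1 and 2, the supremum of the success probability over all choices of $f_0,\dots,f_k$ is $1$ for $m\ge s-k$ and $0$ for $m<s-k$.

*Remark 2.* The program in Theorem 1 can be written as a linear program, but its size and coefficients are enormous. The theorem identifies the limit of the formulation (1). It does not provide a practical decoder.

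### B. Lower Bounds: Typical Signals

We next describe two situations in which no such gain is possible.

**Theorem 3** (Even priors, or one prior added to the $\ell_1$ norm)**.** *For each $\rho\in(0,1)$ there is a constant $c_\rho$ with the following property. Let $x^\star\sim\mu_\rho$, and let $f_0,\dots,f_k$ be real-valued convex functions. Suppose that either*

1. *all the functions are even, or*
2. *$k=1$ and $f_0=\|\cdot\|_1$.*

*Then*
$$\mathbb E\big(n\psi(\rho)-\delta(\mathcal C(x^\star))\big)_+\le c_\rho\,n^{3/4}(k+1)^{1/4}.$$

*Proof.* See Appendix C. ∎

*Remark 3.* Proposition 3 of [1] shows that the $\ell_2$ norm is nearly useless as a prior. To first order, Theorem 3 extends this to any $o(n)$ norms, however badly conditioned, and to any single convex prior. Case 2 also gives the bound for an arbitrary objective with $k=0$, since adding the $\ell_1$ norm can only shrink the cone. Thus Theorem 1 needs at least one constraint.

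*Remark 4.* The range $k=o(n)$ cannot be enlarged. Take $f_0=\|\cdot\|_1$ and $f_i(x)=|x_i|$ for $1\le i\le k$. These constraints remove from the problem every zero entry among the first $k$. The upper bound in Section III-B, evaluated at $\tau_\rho$, gives
$$\mathbb E\,\delta(\mathcal C(x^\star))\le n\psi(\rho)-k(1-\rho)\,\mathbb E(|g_1|-\tau_\rho)_+^2.$$

### C. Lower Bounds: The Worst Signal

With no symmetry assumption, the $\ell_1$ curve is still a lower bound at some signal. In particular, for $k=o(n)$ and large $n$, the conclusion of Theorem 1 cannot hold at every signal.

**Theorem 4** (Arbitrary convex priors)**.** *For each $\rho\in(0,1)$ there is a constant $c_\rho$ with the following property. Put $\Delta=c_\rho\,n^{3/4}(k+1)^{1/4}$. For any real-valued convex functions $f_0,\dots,f_k$, there is a signal $x^\star$ with*
$$\|x^\star\|_0\le\rho n+\Delta\qquad\text{and}\qquad\delta(\mathcal C(x^\star))\ge n\psi(\rho)-\Delta.$$

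*Proof.* See Appendix C. ∎

## V. Examples and Applications

### A. Phase Transition of $\ell_1$ Minimization with One and Two Constraints

If the objective must be the $\ell_1$ norm, exactly two constraints are needed to move the transition to first order.

**Corollary 1.** *Fix $\rho\in(0,1)$ and $\alpha>0$. Let $x^\star\sim\mu_\rho$ and $f_0=\|\cdot\|_1$, and let $n\to\infty$.*

1. *With one real-valued convex constraint, or with $o(n)$ even ones, the success probability of (1) tends to $0$ if $m\le(\psi(\rho)-\alpha)n$.*
2. *With two suitable polyhedral constraints, it tends to $1$ if $m\ge(\rho+\alpha)n$.*

*Proof.* Part 1 follows from Theorem 3, Markov's inequality and Fact 1. For part 2, apply Theorem 1 with $k=1$ and $\varepsilon=1/n$, and use both of its functions as constraints. The $\ell_1$ objective can only shrink the cone, and $\|x^\star\|_0/n\to\rho$ in probability. ∎

### B. Signals on Smooth Manifolds

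Lemmas 1 and 2 do not use sparsity, so they apply to other structures.

**Corollary 2.** *Let $\mu$ be a probability measure concentrated on a countable union of $C^2$ submanifolds of $\mathbb R^n$ of dimension at most $d$, and let $\varepsilon>0$. There are real-valued convex functions $f_0,f_1$ and a set $G$ with $\mu(G)\ge1-\varepsilon$ such that, for each $x^\star\in G$ and $m\ge d$, problem (1) succeeds with probability at least $1-\varepsilon$.*

*Proof.* See Appendix D. ∎

For example, matrices of rank $r$ with at most $s_1$ non-zero rows and $s_2$ non-zero columns have $d=r(s_1+s_2-r)$. Combinations of the usual norms can need far more measurements than this [6]. By Corollary 2, two other convex functions reach the number of degrees of freedom on most signals.

## VI. Conclusion

For sparse signals whose amplitudes have a density, the best convex program with $k\ge1$ prior constraints has its transition at exactly $(s-k)_+$ measurements, if a small fraction of the signals may be lost. At a fixed sparsity ratio and with $k=o(n)$, the $\ell_1$ curve remains a first-order lower bound for the worst signal, and for Bernoulli–Gaussian signals under even functions. We have not determined whether the exceptional set in Theorem 1 can have probability zero, or whether the functions can be evaluated efficiently.

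## Appendix A: Proof of Lemma 1

### A. Level Sets of Takagi-Type Sums

Dyadic intervals are closed subintervals of $[0,1]$. For $j\ge1$, let $r_j$ equal $1$ on the left half and $-1$ on the right half of every dyadic interval of length $2^{1-j}$; endpoint values are irrelevant. Put $w_j(t)=\int_0^tr_j$. Then $0\le w_j\le2^{-j}$, and $w_j$ vanishes at all multiples of $2^{1-j}$.

Consider
$$h(t)=t+\sum_{j=1}^Na_jw_j(t),\qquad|a_j|\le\theta.$$
Note that $h(0)=0$ and $h(1)=1$. On a dyadic interval $I$ of length $2^{-l}$, $l\le N$, the chord of $h$ has slope
$$v(I)=1+\sum_{j\le l}a_jr_j(I).$$
The difference between $h$ and this chord is $\sum_{j>l}a_jw_j$, whose absolute value is at most $\theta|I|$. Hence the image of $I$ has length
$$|h(I)|\le(|v(I)|+2\theta)\,|I|.\tag{3}$$

Call a level $z\in(0,1)$ *regular* if there is $t_z\in(0,1)$, not a multiple of $2^{-N}$, such that $h<z$ on $[0,t_z)$ and $h>z$ on $(t_z,1]$. In that case,
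$$v(I)>0\quad\text{for every dyadic }I\ni t_z\text{ with }|I|\ge2^{-N}.\tag{4}$$

**Lemma 3.** *The levels in $(0,1)$ that are not regular have Lebesgue measure at most $3\theta$. Moreover, $\sum v(I)|I|\le1+\theta$, where the sum is over the dyadic intervals of length $2^{-N}$ that contain $t_z$ for some regular $z$.*

*Proof.* Call a dyadic interval $I$ of length at least $2^{-N}$ *stopped* if $v(I)\le0$ and all its ancestors have positive chord slope. Stopped intervals have disjoint interiors and satisfy $-\theta<v(I)\le0$. By (3), their images have total length at most $3\theta$.

Let $z\in(0,1)$ avoid these images and the values of $h$ at multiples of $2^{-N}$. Then $h'(t)>0$ at every solution of $h(t)=z$. Since $h(0)<z<h(1)$ and every crossing is upward, there is exactly one crossing. So $z$ is regular.

The stopped intervals, together with the intervals of length $2^{-N}$ not contained in any of them, tile $[0,1]$. The increments of $h$ over this tiling sum to $1$, and those over stopped intervals sum to at least $-\theta$. The remaining increments are positive and sum to at most $1+\theta$. By (4), they include every term of the sum in the lemma. ∎

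### B. A Family of Hyperplanes

By rescaling and translating, assume $X\subseteq[0,1]^n$. We may also assume $\varepsilon<1$. Put $\theta=\varepsilon/11$, and fix an integer $q\ge\max\{1/\theta,\,3\sqrt n/\kappa\}$.

Let $\xi_1,\dots,\xi_{B-1}$ list the affine functions $x\mapsto x_i-a/q$, for $1\le i\le n$ and integers $0\le a\le q$. Let $\xi_B\equiv1$. All of them are bounded by $1$ on the cube. The first $B-1$ functions will make the cells small, and the last will let us enclose them in slabs with parallel sides.

We choose integers $0=N_0<N_1<\dots<N_B=N$ successively. Given $N_{b-1}$, put
$$V_b=1+N_{b-1},\qquad W_b=\sum_{N_{b-1}<j\le N_b}r_j,\qquad\Omega_b=\{t:\theta|W_b(t)|<qV_b\}.$$
Under Lebesgue measure, $W_b$ is a sum of independent random signs. By the central limit theorem, we can take $N_b$ so large that
$$|\Omega_b|\le\frac{\theta}{2BqV_b}.\tag{5}$$

Now define
$$H_t(x)=t+\theta\sum_{b=1}^B\xi_b(x)\int_0^tW_b.$$
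For fixed $t$, this is an affine function of $x$. For fixed $x$ in the cube, it is a function of $t$ to which Lemma 3 applies. Write $v(I,x)$ for its chord slopes. If $|I|=2^{-N_b}$, then
$$|v(I,x)-\theta W_b(I)\xi_b(x)|\le V_b.\tag{6}$$
For $|I|=2^{-N}$, put $\bar v_I=\theta W_B(I)-V_B$. Since $\xi_B\equiv1$, we have
$$\bar v_I\le v(I,x)\le\bar v_I+2V_B\qquad\text{for all }x\text{ in the cube}.\tag{7}$$

### C. Choice of a Level

Call a pair $(x,z)\in X\times(0,1)$ *good* if the following hold.

- **(a)** The level $z$ is regular for $t\mapsto H_t(x)$. Denote the crossing point by $t(x,z)$.
- **(b)** The point $t(x,z)$ lies in none of the sets $\Omega_b$.
- **(c)** If $I=[a,a']$ is the dyadic interval of length $2^{-N}$ containing $t(x,z)$, then $z-H_a(x)<\bar v_I|I|$.

Because $H_t(x)$ is piecewise affine in $t$, condition (a) with a prescribed $I$ consists of finitely many strict inequalities at multiples of $2^{-N}$. Thus the good pairs with a prescribed $I$ form a relatively open set.

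Fix $x$. We bound the measure of the levels that violate each condition. By Lemma 3, condition (a) excludes measure at most $3\theta$.

Up to endpoints, $\Omega_b$ is a union of dyadic intervals $I$ of length $2^{-N_b}$. By (3) and (6), each has an image of length at most
$$(V_b+qV_b+2\theta)|I|\le2qV_b|I|.$$
By (5), condition (b) therefore excludes a further measure of at most $\theta$.

Suppose that (a) and (b) hold. Then (4) and (6) give $\theta W_b\xi_b(x)>-V_b$, with $W_b$ evaluated at $t(x,z)$. Since $\theta|W_b|\ge qV_b$, it follows that
$$\operatorname{sgn}\big(W_b(t(x,z))\big)\,\xi_b(x)>-1/q\qquad(1\le b\le B).\tag{8}$$
For $b=B$, this forces $W_B>0$, and hence $\bar v_I\ge(q-1)V_B>0$.

If (c) fails, then $z$ lies between $H_a(x)+\bar v_I|I|$ and $H_{a'}(x)$. By (7), this interval has length at most
$$2V_B|I|\le\frac{2}{q-1}\,v(I,x)|I|\le3\theta\,v(I,x)|I|.$$
By the second part of Lemma 3, these lengths sum to at most $3\theta(1+\theta)\le6\theta$.

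Thus, for every $x$, the levels that are not good have measure at most $10\theta$. By Fubini's theorem there is one level $z$ for which
$$\mu\{x\in X:(x,z)\text{ is not good}\}\le10\theta.$$
Fix this $z$. Choose a compact set $G\subseteq X$ of points $x$ with $(x,z)$ good, such that $\mu(X\setminus G)\le11\theta=\varepsilon$.

### D. The Cells

For a dyadic interval $I=[a,a']$ of length $2^{-N}$, let $Q_I=\{x\in G:t(x,z)\in I\}$. These sets partition $G$ and are relatively open in $G$, so they are compact. Discard the empty ones, order the others by the position of $I$, and put
$$\ell_I(x)=\frac{z-H_a(x)}{\bar v_I|I|}.$$
For $x\in G$ there are three cases.

- If $t(x,z)<a$, then $H_a(x)>z$, so $\ell_I(x)<0$.
- If $t(x,z)\in I$, then (a) and (c) give $0<\ell_I(x)<1$.
- If $t(x,z)>a'$, then (7) gives $z>H_{a'}(x)\ge H_a(x)+\bar v_I|I|$, so $\ell_I(x)>1$.

We have therefore constructed a sweep.

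Finally, let $x,x'\in Q_I$. Both satisfy (8) with the same signs. If $x'_i-x_i\ge3/q$ for some $i$, then some $b<B$ has $\xi_b(x)\le-1/q$ and $\xi_b(x')\ge1/q$. This contradicts (8) for either sign. Hence $\operatorname{diam}Q_I\le3\sqrt n/q\le\kappa$. ∎

## Appendix B: Proof of Theorem 2

A first-order count of dimensions is not enough, because two tangent convex sets may meet in a single point. The next lemma shows that such degeneracies do not help on a set of positive measure.

**Lemma 4.** *Let $h_1,\dots,h_q$, $q\ge0$, be real-valued convex functions on an affine space of dimension $D\ge\max\{q,1\}$. Let $X$ be the set of points $x$ for which no $z\ne x$ satisfies $h_i(z)\le h_i(x)$ for all $i$. Then $X$ has Lebesgue measure zero.*

*Proof.* The complement of $X$ is a projection of a $\sigma$-compact set, so $X$ is Borel. We use induction on $q$. For $q=0$, the set $X$ is empty. Let $q\ge1$, and suppose that $X$ has positive measure.

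At almost every $x\in X$, all the functions are differentiable. No direction decreases all of them to first order, so the origin lies in the convex hull of their gradients. Choose a minimal index set $I$ with this property, and put $p=|I|-1$. Then
$$\sum_{i\in I}\lambda_i(x)\nabla h_i(x)=0\quad\text{with all }\lambda_i(x)>0,$$
and any $p$ of these gradients are linearly independent. In particular, $x$ minimizes $\sum_{i\in I}\lambda_i(x)h_i$. One set $I$ has these properties on a Borel subset $X'\subseteq X$ of positive measure.

Fix $i_0\in I$. The locally Lipschitz map $(h_i)_{i\in I\setminus\{i_0\}}$ has rank $p$ on $X'$. By the coarea formula [21], one of its fibers meets $X'$ in a set $X''$ of positive $(D-p)$-dimensional Hausdorff measure. If $p=0$, take $X''=X'$. For $x,x'\in X''$, the minimizing property of $x$ gives $h_{i_0}(x)\le h_{i_0}(x')$. So $h_{i_0}$ is also constant on $X''$.

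Fix $x\in X''$, and let
$$L=\{z:h_i(z)\le h_i(x)\text{ for all }i\in I\}.$$
This convex set contains $X''$. By the minimizing property, every $h_i$ with $i\in I$ is constant on $L$. Hence $L-x$ is orthogonal to their gradients at $x$, and $\dim L\le D-p$. It follows that $\dim L=D-p$, and that $X''\cap\operatorname{ri}L$ has positive measure in $\operatorname{aff}L$.

Let $x'\in X''\cap\operatorname{ri}L$. Suppose that some $z\in\operatorname{aff}L$, $z\ne x'$, satisfies $h_i(z)\le h_i(x')$ for all $i\notin I$. The points of the segment $[x',z]$ near $x'$ lie in $L$, so they satisfy all $q$ inequalities. This contradicts $x'\in X$.

Thus the remaining $q-p-1$ functions violate the lemma on $\operatorname{aff}L$. Since $D-p\ge q-p\ge1$, this contradicts the induction hypothesis. ∎

To prove Theorem 2, slice $\mathbb R^S$ into translates of $\mathbb R^S\cap\operatorname{null}(A)$. Each slice has dimension at least $|S|-m\ge k+1$. The set of recovered signals is Borel, by the same projection argument. Lemma 4, applied to $f_0,\dots,f_k$, shows that it is null in every slice. Fubini's theorem completes the proof. ∎

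## Appendix C: Proofs of Theorems 3 and 4

In this appendix, $\psi=\psi(\rho)$, and $c$ denotes constants that depend only on $\rho$. Both theorems are trivial for $k+1>n$ once $c_\rho\ge1$. We therefore assume $k+1\le n$, and put
$$\beta=\Big(\frac{k+1}{n}\Big)^{1/4},\qquad\sigma=\beta\min\Big\{1,\frac1{3\tau_\rho}\Big\},\qquad\tau=\tau_\rho(1+\sigma\tau_\rho).$$
The errors must be bounded by $c\beta n$.

### A. A Test Point

Let $x\sim\mu_\rho$ and $g\sim N(0,I_n)$ be independent. Define the random vector $p$ by soft thresholding:
$$p_i=\operatorname{sgn}(u_i)\,(|u_i|-\sigma\tau)_+,\qquad u=\sqrt{1-\sigma^2}\,x+\sigma g.$$

**Lemma 5.**

1. *Every convex $\Psi:\mathbb R^n\to[0,\infty)$ satisfies $\mathbb E\Psi(p)\le\mathbb E\Psi(x)$.*
2. *The variable $Z=\big(\sigma^{-1}\|x+\sigma g-p\|-\sqrt{n(1-\psi)}\big)_+$ satisfies $\mathbb EZ^2\le c\beta^2n$.*

*Proof. Part 1.* Let $\Phi(t)=\mathbb E(|g_1|-t)_+$ for $t\ge0$. This function is decreasing. It is log-concave, being an iterated tail integral of a log-concave density. Hence $\Phi(t+a)\le\Phi(t)\Phi(a)/\Phi(0)$ for $t,a\ge0$. Using also $\sigma\le1$, we get
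$$\mathbb E(|p_1|-t)_+=\rho\Phi(t+\sigma\tau)+(1-\rho)\sigma\Phi(\tau+t/\sigma)\le\frac{\Phi(t)}{\Phi(0)}\big[\rho\Phi(\sigma\tau)+(1-\rho)\sigma\Phi(\tau)\big].$$
Since $\Phi'(0)=-1$ and $\Phi''\le1$, we have $\Phi(a)\le\Phi(0)-a+a^2/2$. By (2), $(1-\rho)\Phi(\tau)\le\rho\tau_\rho$. As $\tau\le4\tau_\rho/3$, the bracket is at most
$$\rho\big[\Phi(0)-\sigma^2\tau_\rho^2+\sigma^2\tau^2/2\big]\le\rho\Phi(0).$$
Thus $\mathbb E(|p_1|-t)_+\le\mathbb E(|x_1|-t)_+$ for all $t\ge0$.

Both variables are symmetric, so they have equal means and $\mathbb E(p_1-t)_+\le\mathbb E(x_1-t)_+$ for all real $t$. This implies the claim for convex functions of one variable [20, Section 3.A]. The coordinates are independent, so the general claim follows by replacing them one at a time.

*Part 2.* Put $b_i=\tau_\rho$ if $x_i\ne0$, and $b_i=\min\{|g_i|,\tau_\rho\}$ otherwise. Then
$$\sigma^{-1}|x_i+\sigma g_i-p_i|\le b_i+\sigma\tau_\rho^2+\sigma|x_i|.$$
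Squaring the identity $|g_1|=\min\{|g_1|,\tau_\rho\}+(|g_1|-\tau_\rho)_+$ and using (2) gives
$$\mathbb Eb_i^2+\psi=1+2\tau_\rho\big[\rho\tau_\rho-(1-\rho)\Phi(\tau_\rho)\big]=1.$$
Since $b_i\le\tau_\rho$,
$$\mathbb E\big(\|b\|-\sqrt{n(1-\psi)}\big)^2\le\frac{\operatorname{Var}(\|b\|^2)}{n(1-\psi)}\le\tau_\rho^2.$$
Therefore $(\mathbb EZ^2)^{1/2}\le\tau_\rho+\sigma(1+\tau_\rho^2)\sqrt n\le c\beta\sqrt n$. ∎

We now relate the test point to the statistical dimension. Fix $x$ and any point $\tilde x$. If $z\in\mathcal K(\tilde x)$, then $(z-\tilde x)/\sigma\in\mathcal C(\tilde x)$. Taking $z$ nearest to $p$ gives
$$\operatorname{dist}(g,\mathcal C(\tilde x))\le\sqrt{n(1-\psi)}+Z+\frac{\operatorname{dist}(p,\mathcal K(\tilde x))+\|x-\tilde x\|}{\sigma}.$$
The $L^2$ norm of the left side with respect to $g$ is $\sqrt{n-\delta(\mathcal C(\tilde x))}$. Both this number and $\sqrt{n(1-\psi)}$ are at most $\sqrt n$. Hence
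$$\big(n\psi-\delta(\mathcal C(\tilde x))\big)_+\le2\sqrt n\left[\mathbb E_g\Big(Z+\frac{\operatorname{dist}(p,\mathcal K(\tilde x))+\|x-\tilde x\|}{\sigma}\Big)^2\right]^{1/2}.\tag{9}$$
Since $\sqrt{k+1}/\sigma\le c\beta\sqrt n$, it remains to bound the mean squares of the two distances in (9) by $c(k+1)$.

### B. Properties of the Bernoulli–Gaussian Distribution

Choose $\lambda$ with $\mathbb P\{|g_1|>\lambda\}=\rho$. Let $T$ be the odd function that vanishes on $[-\lambda,\lambda]$ and is defined for $t>\lambda$ by
$$\rho\,\mathbb P\{|g_1|>T(t)\}=\mathbb P\{|g_1|>t\}.$$
For $t>\lambda$ we have $0<T(t)\le t$ and $T'(t)=e^{(T(t)^2-t^2)/2}/\rho\le1/\rho$. Applied to each coordinate, $T$ is therefore a $(1/\rho)$-Lipschitz map that carries $\gamma_n$ to $\mu_\rho$. For a closed set $K$ of positive measure, Fact 2 applied to $T^{-1}(K)$ yields
$$\mathbb E\exp\big(\rho^2\operatorname{dist}^2(x,K)/4\big)\le1/\mu_\rho(K).\tag{10}$$

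For closed symmetric convex sets $K,K'$ we also have
$$\mu_\rho(K\cap K')\ge\mu_\rho(K)\mu_\rho(K').\tag{11}$$
The argument is that of [15]. Conditionally on the support $S$, the inequality is Fact 3 in $\mathbb R^S$. By Anderson's inequality, the conditional probabilities of $K$ and $K'$ both decrease as $S$ grows. Harris's inequality for decreasing functions of independent variables then gives (11).

### C. Proof of Theorem 3

We take $\tilde x=x$ in (9), and show that $\mathbb E\operatorname{dist}^2(p,\mathcal K(x))\le c(k+1)$. The point $p$ and the set $\mathcal K(x)$ are dependent, so we compare $\mathcal K(x)$ with a countable family of fixed sets.

*Case 1.* For integers $l\ge1$, let $t_{i,l}$ be the least $t$ with $\mu_\rho\{f_i\le t\}\ge2^{-l}$. Let $L_i$ be the least $l$ with $f_i(x)\ge t_{i,l}$. Then $\mathbb P\{L_i>l\}\le2^{-l}$, so $\mathbb EL_i\le2$.

For a vector $\mathbf l=(l_0,\dots,l_k)$ of positive integers, write $|\mathbf l|=\sum_il_i$ and
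$$K_{\mathbf l}=\bigcap_i\{f_i\le t_{i,l_i}\}.$$
By (11), $\mu_\rho(K_{\mathbf l})\ge2^{-|\mathbf l|}$. Define
$$Y=\sum_{\mathbf l}4^{-|\mathbf l|}\exp\big(\rho^2\operatorname{dist}^2(p,K_{\mathbf l})/4\big).$$
Every summand is a convex function of $p$. Lemma 5 and (10) give $\mathbb EY\le\sum_{\mathbf l}2^{-|\mathbf l|}=1$.

For $\mathbf L=(L_0,\dots,L_k)$ we have $K_{\mathbf L}\subseteq\mathcal K(x)$. Thus
$$\frac{\rho^2}4\operatorname{dist}^2(p,\mathcal K(x))\le|\mathbf L|\log4+\log Y.\tag{12}$$
Jensen's inequality now gives $\mathbb E\operatorname{dist}^2(p,\mathcal K(x))\le12(k+1)/\rho^2$.

*Case 2.* Let $K_1=\{f_1\le f_1(x)\}$. For a single function, the argument above does not use (11), so it applies to $f_1$ without evenness. It also applies with the origin in place of $p$, because the origin satisfies part 1 of Lemma 5 by Jensen's inequality. Both terms on the right of (12) have exponential upper tails. Hence
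$$D=\operatorname{dist}(p,K_1)+\operatorname{dist}(0,K_1)\quad\text{satisfies}\quad\mathbb ED^4\le c.$$
By convexity, $\operatorname{dist}(tp,K_1)\le D$ for all $t\in[0,1]$.

Put $a=\mathbb E\|x\|_1=\rho\sqrt{2/\pi}\,n$ and
$$R=(\|p\|_1-a)_++(a-\|x\|_1)_++\sqrt n\,D.$$
Lemma 5 gives $\mathbb E\|p\|_1\le a$ and $\mathbb Ep_i^4\le3$. By independence of the coordinates, $\mathbb ER^4\le cn^2$ and $\mathbb E(\|p\|+\|x\|)^4\le cn^2$.

If $R\le a$, let $t=1-R/a$, and let $z$ be the point of $K_1$ nearest to $tp$. Then
$$\|z\|_1\le t\|p\|_1+\sqrt n\,D\le\|x\|_1,$$
so $z\in\mathcal K(x)$. If $R>a$, use instead the point $x\in\mathcal K(x)$. In both cases,
$$\operatorname{dist}(p,\mathcal K(x))\le D+\frac Ra\,(\|p\|+\|x\|).$$
By the Cauchy–Schwarz inequality, the right side has mean square at most $c$. ∎

### D. Proof of Theorem 4

Apply Fact 4 to the continuous map $(f_0,\dots,f_k)\circ T$, and let $\Lambda$ be the resulting closed fiber. Every $f_i$ is constant on $T(\Lambda)$. Hence $\mathcal K(\tilde x)$ is the same convex set $K$ for all $\tilde x\in T(\Lambda)$, and $T(\Lambda)\subseteq K$.

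Write $x=T(w)$ with $w\sim N(0,I_n)$ independent of $g$, and put $D=\operatorname{dist}(w,\Lambda)$. Then $\mathbb ED^2\le k+1$. Let $\tilde w$ be a point of $\Lambda$ nearest to $w$, and let $\tilde x=T(\tilde w)$. We have
$$\operatorname{dist}(x,K)\le\|x-\tilde x\|\le D/\rho.$$
Since $K$ is a fixed convex set, Lemma 5 gives
$$\mathbb E\operatorname{dist}^2(p,K)\le\mathbb E\operatorname{dist}^2(x,K)\le(k+1)/\rho^2.$$
By (9), $(n\psi-\delta(\mathcal C(\tilde x)))_+$ is bounded by a measurable function of $w$ with mean at most $c\beta n$.

It remains to control the sparsity. If $\tilde x_i\ne0$, then $|w_i|>\lambda-\beta$ or $|w_i-\tilde w_i|\ge\beta$. Thus
$$\|\tilde x\|_0\le\#\{i:|w_i|>\lambda-\beta\}+D^2/\beta^2.$$
The count is binomial, with mean at most $(\rho+\beta)n$ and variance at most $n$. So $(\|\tilde x\|_0-\rho n)_+$ is bounded by a measurable function of $w$ with mean at most
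$$\sqrt n+\beta n+(k+1)/\beta^2\le3\beta n.$$
For some $w$, the sum of the two non-negative bounds is at most $c\beta n$. The corresponding $\tilde x$ is the required signal. ∎

## Appendix D: Proof of Corollary 2

For a subspace $V$ and $\alpha>0$, let $C_\alpha(V)=\{v:\operatorname{dist}(v,V)\le\alpha\|v\|\}$. If $\dim V\le d$, then $d$ Gaussian measurements are almost surely injective on $V$. By compactness, their null space then meets $C_\alpha(V)$ only at the origin for all sufficiently small $\alpha$. Using rotation invariance, fix $\alpha$ so that this has probability at least $1-\varepsilon$ for every such $V$. Further measurements only shrink the null space.

Consider a point of one of the manifolds, and move it to the origin. Let $V$ be the tangent space, and write $x=(x',x'')\in V\times V^\perp$. Locally, the manifold is the graph of a compactly supported $C^2$ map $\varphi:V\to V^\perp$ with $\varphi(0)=0$ and $D\varphi(0)=0$. For large $L$, the function
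$$h(x)=\|x''-\varphi(x')\|+L\|x'\|^2=\max_{\|e\|\le1}\big\{\langle e,x''\rangle+L\|x'\|^2-\langle e,\varphi(x')\rangle\big\}$$
is convex, because each function in the maximum is convex. At a point $x$ of the graph, its directional derivative satisfies
$$h'(x;v)\ge\|v''\|-\big(\|D\varphi(x')\|+2L\|x'\|\big)\|v'\|.$$
So on a neighborhood of the origin in the manifold, the descent cone of $h$ is contained in $C_\alpha(V)$.

Countably many such neighborhoods cover the manifolds. We can therefore choose finitely many disjoint compact sets, each inside one neighborhood, with total measure at least $1-\varepsilon/2$. Apply Lemma 1 with tolerance $\varepsilon/2$, and with $\kappa$ so small that each cell lies in one of these sets. Let $G$ be the union of the cells.

Apply Lemma 2 with $h_{0j}=h_{1j}$ equal to the function $h$ of that neighborhood. Adding the two inequalities that define the cone cancels $\ell_j$. Hence, for $x^\star\in G$, the cone $\mathcal C(x^\star)$ lies in the descent cone of $h$, and so in $C_\alpha(V)$. Fact 1 completes the proof. ∎
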